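# Optimal Phase Lengths for the Rescaled Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rescaled perceptron algorithm finds a point in a convex cone $F\subseteq\mathbb R^m$ of width $\tau_F$ by alternating $N$ perceptron updates, started at the origin, with a linear rescaling. Peña and Soheili take $N=24m^4$. A recent randomized algorithm of Ene, Nguyen, Nguyen, and Vladu takes $N=2^{14}m$.

We determine what the best rescaling rule can achieve for every $N$. Convergence in a number of phases proportional to $\log(1/\tau_F)$ is possible if and only if $N\ge m+1$. In that range, as $\tau_F\to0$, the optimal number of rescalings is of order
$$\frac{m\log(1/\tau_F)}{\min\{(N-m)/m,\ \log N\}},$$
with or without randomization. The optimal number of updates for deterministic rules is $(2+o(1))m^2\log(1/\tau_F)$, and a closed-form rescaling attains it. Deterministic rules that stretch along a single direction need $N=\Omega(m^2)$ and $\Omega(m^3\log(1/\tau_F))$ updates.

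## 1 Introduction

The perceptron algorithm of Rosenblatt [14] solves the feasibility problem $y\in F$, where $F\subseteq\mathbb R^m$ is an open convex cone given by a separation oracle. Starting from the origin, it repeatedly adds to $y$ the unit normal that the oracle returns. By the argument of Block [3] and Novikoff [11], it stops after $\mathcal O(1/\tau_F^2)$ updates, where
$$\tau_F:=\sup\{r:\mathbb B(z,r)\subseteq F,\ \|z\|=1\}$$
is the width of $F$.

Dunagan and Vempala [7] and Belloni, Freund, and Vempala [1] made the dependence on $\tau_F$ logarithmic by rescaling the space. Peña and Soheili [13] gave a simple deterministic version: run $N=24m^4$ updates, stretch the space along one direction as in Betke [2], and restart. It takes $\mathcal O(m^5\log(1/\tau_F))$ updates.

Later progress came from rescaling sooner. Hoberg and Rothvoss [9] and Dadush, Végh, and Zambelli [6] need $\mathcal O(m^2)$ first-order steps per phase and $\mathcal O(m^3\log(1/\tau_F))$ in total. For polyhedral cones, Ene, Nguyen, Nguyen, and Vladu [8] use a randomized rank-two rescaling with $N=2^{14}m$ and obtain $\mathcal O(m^2\log(m/\tau_F))$ updates. Chu and Zhang [5] give a related algorithm.

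How short can the perceptron phase be, and how much can a rescaling gain from a phase of a given length? We answer both questions. The shortest phase that works has exactly $m+1$ updates. For each larger $N$ we characterize the optimal number of deterministic rescalings up to an additive term independent of $\tau_F$. We evaluate the resulting rate within absolute constant factors, and asymptotically when $N/m\to\infty$.

The best choice of $N$ gives $(2+o(1))m^2\log(1/\tau_F)$ updates. This is the classical bound for the ellipsoid method, including its leading constant. Randomization saves at most a factor $2+o(1)$. We also show that the cubic bound of [9] is optimal among deterministic rules that use the stretching map of [2, 13]. To our knowledge, these are the first lower bounds that apply to all rescaling rules for the restarted perceptron and exceed the general oracle bound.

The lower bounds concern algorithms that restart after each rescaling, in a sense made precise in Section 3. Cutting-plane methods that keep their cuts need only $\mathcal O(m\log(1/\tau_F))$ oracle calls; see Vaidya [16] and Obozov and Gasnikov [12]. Our results thus show that restarting costs a factor $\Theta(m)$, whatever rescaling is used.

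Our algorithm rests on one inclusion. If a phase returns unit normals $u_k$, and $y=\sum u_k$, $M=\sum u_ku_k^{\mathrm T}$, then
$$F\subseteq\{z:\|Mz\|\le\langle y,z\rangle\}.$$
The matrix $M^2-yy^{\mathrm T}$ has positive trace as soon as $N>m$, and we add a multiple of it to the metric. The matrix $M$ is used for rescaling in [6, 9]. The idea of offsetting a stretch by a contraction along $y$ appears in [8], which is the closest earlier work. Our lower bounds use resisting oracles in the tradition of [10].

Throughout, $m\ge2$, logarithms are natural, and arithmetic is exact.

## 2 Short phases

**Assumption 1**

(i) $F\subsetneq\mathbb R^m$ is a non-empty open convex cone.

(ii) Given $y$, an oracle either reports $y\in F$ or returns $a$ with $\langle a,y\rangle\le0$ and $\langle a,v\rangle>0$ for all $v\in F$.

The following algorithm has parameters $N>m$ and $\theta\in(0,1)$. It works on the rescaled cone $\tilde F:=B^{-1}F$.

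**Short-Phase Rescaled Perceptron Algorithm**

1. Let $B:=I$.
2. (Perceptron Phase) Let $y:=0$ and $M:=0$. Repeat $N$ times:
   - If $By\in F$, then HALT and output $By$.
   - Otherwise let $a$ be the oracle's answer at $By$, and put $u:=B^{\mathrm T}a/\|B^{\mathrm T}a\|$.
   - Let $y:=y+u$ and $M:=M+uu^{\mathrm T}$.
3. (Rescaling Phase) Let $R:=I+\frac\theta N(M^2-yy^{\mathrm T})$. Factor $R=T^{\mathrm T}T$ and let $B:=BT^{-1}$.
4. Return to Step 2.

Step 3 replaces $\tilde F$ by $T\tilde F$. The amortized work per update is $\mathcal O(m^2)$. Put
$$\mu:=\min\{N/m,\ \log N\}.$$

**Theorem 1** *Under Assumption 1, the algorithm halts after at most $(m-1)\log(1/\tau_F)/\gamma$ rescalings, where*

*(a) $\gamma=\log\frac{N+m}{2\sqrt{Nm}}$ if $\theta=\frac{N-m}{2N}$;*

*(b) $\gamma=\frac12(\mu-3\log\mu-3)$ if $\mu\ge10$ and $\theta=1-1/\mu$;*

*(c) $\gamma=\frac1{640}\min\{1,\frac{N-m}m\}$ if $R$ is replaced by the matrix of Lemma 3.*

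Apart from the final phase, the number of updates is therefore:

- $\mathcal O(m^3\log(1/\tau_F))$ for $N=m+1$;
- at most $18m^2\log(1/\tau_F)$ for $N=4m$;
- at most $(2+o(1))m^2\log(1/\tau_F)$ for $N=\lfloor m\log m\rfloor$, as $m\to\infty$.

Call a list $U=(u_0,\dots,u_{N-1})$ of unit vectors a *perceptron sequence* if $\langle u_k,y_k\rangle\le0$ for all $k$, where $y_k:=\sum_{j<k}u_j$. Expanding the square gives $\|y_k\|^2\le k$. An unsuccessful phase produces such a sequence, with
$$\tilde F\subseteq P_U:=\{z:\langle u_k,z\rangle\ge0\text{ for all }k\}.$$
A nonsingular matrix $T$ is *admissible* for $U$ if $\|Tz\|\le\|z\|$ for all $z\in P_U$. Its *gain* is $\log|\det T|$.

The proof of Theorem 1 uses three lemmas. The first bounds the total gain by a determinant argument of the kind used in [6, 8]. The other two bound the gain of one phase.

**Lemma 1** *If all rescalings are admissible, their gains sum to at most $(m-1)\log(1/\tau_F)$.*

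**Proof:** The product $A$ of the rescalings satisfies $\|Av\|\le\|v\|$ on the closure of $F$. For some unit vector $z$, this closure contains $z$ and the unit vectors $\sqrt{1-\tau_F^2}\,z\pm\tau_Fw$ for every unit $w\perp z$. Subtracting the last two gives $\|Aw\|\le1/\tau_F$. Since $\|Az\|\le1$, Hadamard's inequality gives $|\det A|\le\tau_F^{-(m-1)}$. ■

**Lemma 2** *The matrix $T$ of Step 3 is well defined and admissible. In cases (a) and (b) its gain is at least $\gamma$.*

**Proof:** For $z\in P_U$,
$$\|Mz\|=\Big\|\sum_k\langle u_k,z\rangle u_k\Big\|\le\sum_k\langle u_k,z\rangle=\langle y,z\rangle.$$
Hence $z^{\mathrm T}Rz\le\|z\|^2$. Since $\|y\|^2\le N$, we also have $R\succeq(1-\theta)I$. With $S:=I+\theta M^2/N$,
$$\det R=\left(1-\tfrac\theta N\,y^{\mathrm T}S^{-1}y\right)\det S\ge(1-\theta)\det S.\tag{1}$$
From $\operatorname{tr}M=N$ we get $\operatorname{tr}M^2\ge N^2/m$, so $\det S\ge1+\theta N/m$. This proves (a).

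For (b) we use
$$\sqrt{e^t-1}\le\sqrt t+e^{t/2}-1\qquad(t\ge0).$$
After squaring, this reads $2(e^{t/2}-1)(1-\sqrt t)\le t$. It is clear for $t\ge1$. For $t<1$ it follows from $2(e^{t/2}-1)\le t/(1-t/2)$ and $1-\sqrt t\le1-t/2$.

Let $e^{t_1},\dots,e^{t_m}$ be the eigenvalues of $S$, and let $t:=\sum t_i$. By Cauchy–Schwarz and the superadditivity of $e^{t/2}-1$,
$$\sqrt{\theta N}=\sum_i\sqrt{e^{t_i}-1}\le\sqrt{mt}+e^{t/2}.$$
So either $\sqrt{mt}\ge\theta\sqrt{\theta N}$ or $e^{t/2}\ge\sqrt{\theta N}/\mu$. In the first case $t\ge\theta^3\mu\ge\mu-3$. In the second, $t\ge\mu-2\log\mu+\log\theta$. In both cases (1) gives $\log\det R\ge\mu-3\log\mu-3$. ■

For $N$ close to $m$, the gain in (a) is quadratic in $(N-m)/m$. The next lemma makes it linear. It multiplies pairs of valid inequalities whose normals form an obtuse angle. Products of inequalities appear in Burrell and Todd [4], and rescalings built from obtuse pairs in Stetsyuk [15].

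**Lemma 3** *Given a perceptron sequence with $N>m$, one can compute in polynomial time a matrix $R=T^{\mathrm T}T$ such that $T$ is admissible and has gain at least $\frac1{640}\min\{1,(N-m)/m\}$.*

**Proof:** Write $G_{jk}:=\langle u_j,u_k\rangle$ and define
$$v_k:=\sum_{j<k:\,G_{jk}<0}u_j,\qquad\nu_k:=-\langle v_k,u_k\rangle,\qquad w_k:=\min\{1,\nu_k\},\qquad s:=\sum_kw_k\nu_k.$$
Since $\sum_{j<k}G_{jk}\le0$, we have $\sum_{j<k}|G_{jk}|\le2\nu_k$, and $|G_{jk}|\le w_k$ for $j<k$. Therefore
$$N^2/m\le\operatorname{tr}M^2=\sum_{j,k}G_{jk}^2\le N+4s.\tag{2}$$

Let $\rho>0$ satisfy $\rho^2=\frac1{80}\min\{1,(N-m)/m\}$. We construct $X\ne0$ such that $z^{\mathrm T}Xz\ge0$ on $P_U$ and $\operatorname{tr}X\le-\rho\|X\|_{\mathrm F}$.

If $\|v_k\|^2\le4N$ for all $k$, take $X:=\sum_kw_kv_ku_k^{\mathrm T}$. Then $\operatorname{tr}X=-s$ and
$$\|X\|_{\mathrm F}^2\le4N\sum_{j,k}w_jw_k|G_{jk}|\le4N\Big(\sum_kw_k^2+4s\Big)\le20Ns.$$
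By (2), $s/(20N)\ge\rho^2$, as required.

Otherwise some $v=v_k$ has $\|v\|>2\|y_N\|$. The vector $y_N-v$ is also a sum of normals, so take $X:=v(y_N-v)^{\mathrm T}$. Then $\operatorname{tr}X\le-\frac12\|v\|^2$ and $\|X\|_{\mathrm F}\le\frac32\|v\|^2$. This suffices because $\rho<1/3$.

Now let $R:=I-\rho(X+X^{\mathrm T})/(4\|X\|_{\mathrm F})$. Then $R\succ0$, and $z^{\mathrm T}Rz\le\|z\|^2$ on $P_U$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we get $\log\det R\ge\rho^2/2-\rho^2/4$. The gain is thus at least $\rho^2/8$. ■

**Proof of Theorem 1:** By Lemmas 2 and 3, every rescaling is admissible with gain at least $\gamma$. Apply Lemma 1. ■

## 3 Deterministic case

We now allow any rescaling rule, admissible or not, and place no limit on its computation. A *restart scheme* is an algorithm that operates as follows.

**Assumption 2**

(i) Each phase runs $N$ perceptron updates on $\tilde F$ from the origin. If it fails, the scheme replaces $\tilde F$ by $T\tilde F$. The nonsingular matrix $T$ may depend on all normals $u_k$ received so far and on a given lower bound $\tau$ on $\tau_F$.

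(ii) The oracle may return any valid normal, regardless of its earlier answers.

(iii) Before each phase, an adversary may change the orthonormal basis without notice. That is, it may replace $\tilde F$ by $O\tilde F$ with $O$ orthogonal.

Condition (iii) says that a restart retains the metric but no distinguished direction. Without it, a scheme could keep its old cuts and use the rescalings to steer the perceptron toward query points of its choice.

The analyses of the rescaling rules in [8, 9, 13] and in Section 2 are unaffected by (iii). Moreover, suppose that $T^{\mathrm T}T$ depends only on the last phase and is equivariant under orthogonal maps, as in Section 2. Then (iii) gives the adversary no extra power, since it can leave the cone in place and rotate its answers instead.

Let $K(m,N,\tau)$ be the least worst-case number of rescalings of a deterministic restart scheme on cones of width at least $\tau$. Let $g(U)$ be the supremum of the gains of matrices admissible for $U$, and define
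$$g(m,N):=\inf\{g(U):U\text{ is a perceptron sequence of length }N\text{ in }\mathbb R^m\}.$$
Below, $C$ denotes positive constants that may depend on $m$ and $N$, but not on $\tau$ or on the scheme. The constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 2** *If $N\le m$, then $K(m,N,\tau)\ge\frac1{C\tau}-C$. If $N>m$, then*
$$\frac{(m-1)\log(1/\tau)}{g(m,N)}-C\ \le\ K(m,N,\tau)\ \le\ \frac{(m-1)\log(1/\tau)}{g(m,N)},\tag{3}$$
*where*
$$g(m,N)=\Theta\left(\min\left\{\frac{N-m}m,\ \log N\right\}\right),\quad\text{and}\quad g(m,N)=\frac\mu2+\mathcal O(\log\mu)\ \text{ if }\mu\ge10.\tag{4}$$
*For $m\ge7$ and every $N$, each deterministic restart scheme needs at least $2(m-1)(m-2)\log(1/\tau)-C$ updates in the worst case.*

The proof has three ingredients. Lemma 4 constructs phases that reveal little. Lemma 5 describes how a rescaling moves a narrow cone. Lemma 6 shows that the adversary can repeat the same phase many times.

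For a nonsingular matrix $Z$ with unit columns $z_1,\dots,z_m$, put
$$\gamma(Z):=-\log|\det Z|,\qquad\Gamma(Z):=-\sum_i\log\operatorname{dist}\big(z_i,\operatorname{span}\{z_j:j\ne i\}\big).$$
If all $z_i$ lie in $P_U$, then Hadamard's inequality applied to $TZ$ gives
$$g(U)\le\gamma(Z).\tag{5}$$
The quantity $\Gamma$ is needed only in Section 4.

**Lemma 4** *In each case below, there are a perceptron sequence $U$ of length $N$ and a nonsingular $Z$ with unit columns in $P_U$ such that $\gamma(Z)\le b$ and $\Gamma(Z)\le2b$.*

*(a) $N\le m$ and $b=0$.*

*(b) $m<N\le6m/5$ and $b=\frac{5(N-m)}{2m}$.*

*(c) $m\ge7$ and $b=\frac N{2(m-2)}$.*

*(d) $N\ge2$ and $b=\frac12\log N$.*

**Proof:** In (a)–(c), $Z$ consists of the normalized columns of $I+S$, where the nonzero rows and the nonzero columns of $S$ have disjoint index sets. Then $\det(I+S)=1$ and $(I+S)^{-1}=I-S$. The distance from a column of a matrix to the span of the others is the reciprocal of the norm of the corresponding row of the inverse. It follows that
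$$\gamma(Z)\le\tfrac12\|S\|_{\mathrm F}^2,\qquad\Gamma(Z)\le\|S\|_{\mathrm F}^2.$$

(a) Take $U=(e_1,\dots,e_N)$ and $S=0$.

(b) Let $k:=N-m$ and $p:=m-k\ge4k$. Start with $e_1,\dots,e_m$. Then for $i=1,\dots,k$ append the unit vector along
$$e_i-\frac1{tp}(e_{k+1}+\dots+e_m),$$
where $t$ is the common value of the last $p$ coordinates of the current iterate. This vector is orthogonal to the iterate, whose $i$th coordinate is still $1$. While $t\ge\frac12$, each step lowers $t$ by at most $2/p$. Hence $t\ge1-2k/p\ge\frac12$ throughout.

Thus $P_U$ contains $e_i$ for $i\le k$ and $e_j+\frac2p(e_1+\dots+e_k)$ for $j>k$. For these vectors $\|S\|_{\mathrm F}^2=4k/p\le5k/m$.

(c) Let $p:=m-1$, and write points as $(x,w)\in\mathbb R^p\times\mathbb R$. Define
$$\lambda:=1+\frac N{p-1},\qquad\beta:=\sqrt{\frac{\lambda-1}p},\qquad f:=(-\beta\mathbf 1,1),\qquad a:=\sqrt{\frac p{p-1}}.$$
We build $U$ from nonnegative combinations of $e_1,\dots,e_p,f$. Then
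$$P_U\supseteq\{(x,w):x\ge0,\ w\ge\beta\langle\mathbf 1,x\rangle\}.\tag{6}$$
This cone contains $e_m$ and $e_i+\beta e_m$ for $i\le p$. For these vectors $\|S\|_{\mathrm F}^2=p\beta^2=N/(m-2)$, as required.

Start with $e_1,\dots,e_p$, truncated if $N<p$. For $p\le k\le N-1$, write $y_k=(x,w)$ and $D_k:=-\langle f,y_k\rangle$. Choose $i$ minimizing $x_i$ and set
$$u_k:=\alpha_k\left(e_i+\frac{x_i}{D_k}f\right),\tag{7}$$
where $\alpha_k>0$ normalizes the vector. Then $\langle u_k,y_k\rangle=0$. Also $\alpha_k\le a$, because $\operatorname{dist}(e_i,\mathbb Rf)^2=1-\beta^2/\lambda\ge1-1/p$.

Let $h:=(\mathbf 1,p\beta)$, so that $\langle h,f\rangle=0$ and $\langle h,e_i\rangle=1$ for $i\le p$. We prove by induction that, for $p\le k\le N-1$,
$$\|y_k\|^2=k,\qquad x\ge0,\qquad\max_jx_j-\min_jx_j\le a,\qquad0\le\langle h,y_k\rangle\le ak,\qquad D_k>0.\tag{8}$$
This shows that (7) is well defined and has nonnegative coefficients.

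The conditions hold at $k=p$. Suppose they hold at $k$. Decompose $y_k$ along $f$, along $h$, and along their orthogonal complement $\{(x,0):\langle\mathbf 1,x\rangle=0\}$. The last component has squared norm at most $pa^2/4$. Since $\|f\|^2=\lambda$ and $\|h\|^2=p\lambda$,
$$\frac{D_k^2}\lambda\ \ge\ k-\frac{a^2k^2}{p\lambda}-\frac{pa^2}4\ =\ \frac{k(N+p-1-k)}{N+p-1}-\frac{p^2}{4(p-1)}.$$
Both $k$ and $N+p-1-k$ are at least $p$, so the first fraction on the right is at least $p/2$. As $p\ge6$, the right side exceeds $1$. Hence $D_k>\sqrt\lambda$, and $D_{k+1}\ge D_k-\|f\|>0$.

Step (7) adds $\alpha_k\le a$ to a smallest coordinate of $x$ and subtracts $\alpha_k\beta x_i/D_k$ from every coordinate. So the spread of $x$ stays at most $a$. Since $a\beta\le\sqrt\lambda<D_k$, the amount subtracted is at most $x_i$, and $x$ stays nonnegative. The remaining conditions in (8) are immediate.

(d) Work in the plane of $e_1,e_2$, and let $u_0:=e_1$. For $k\ge1$ take $u_k\perp y_k$, pointing counterclockwise for odd $k$ and clockwise for even $k$. Then $\|y_k\|^2=k$, and the polar angle of $y_k$ changes by $(-1)^{k+1}\arctan(1/\sqrt k)$.

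These steps alternate and decrease, so all later iterates lie in the angle between $y_k$ and $y_{k+1}$. Hence $y_{N-1},y_N\in P_U$. The sine of the angle between them is $1/\sqrt N$. Normalize them and append $e_3,\dots,e_m$ to obtain $Z$. ■

Let $b(m,N)$ be the smallest applicable bound in Lemma 4. For $N>m$ we claim
$$b(m,N)\le\mu/2+1,\qquad b(m,N)=\mathcal O\big(\min\{(N-m)/m,\log N\}\big).\tag{9}$$
If $\mu=\log N$, the first bound follows from (d). Otherwise $\mu=N/m\le\log\mu+\log m$, so $\mu\le2\log m$. Then (c) gives the first bound for $m\ge7$, and (d) gives it for $m\le6$. The second bound follows from the first together with (b) and (d).

**Lemma 5** *Let $T$ be nonsingular and $\|z\|=1$. Put $z':=Tz/\|Tz\|$ and $\kappa:=\|T\|/\|Tz\|$. Define $L:z^\perp\to z'^\perp$ by $Le:=(I-z'z'^{\mathrm T})Te/\|Tz\|$. Then*
$$\|L\|\le\kappa,\qquad|\det L|=|\det T|/\|Tz\|^m.$$
*If $E\subseteq z^\perp$ is a centered ellipsoid of radius at most $\rho$, and $\kappa\rho\le\frac12$, then*
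$$T\operatorname{cone}(z+E)\subseteq\operatorname{cone}\big(z'+(1+2\kappa\rho)LE\big).$$

**Proof:** In orthonormal bases beginning with $z$ and $z'$, the map $T/\|Tz\|$ is block triangular with diagonal blocks $1$ and $L$. For $e\in E$ it sends $z+e$ to $(1+s)z'+Le$ with $|s|\le\kappa\rho$. Divide by $1+s$ and use $0<1/(1+s)\le1+2\kappa\rho$. ■

**Lemma 6** *Let $U$ be a perceptron sequence such that $P_U$ has non-empty interior, and let $\gamma\ge0$. Suppose that, as long as all phases return $U$, every matrix $T$ chosen by a deterministic restart scheme satisfies*
$$|\det T|\le e^\gamma\max\{\|Tz\|^m:z\in P_U,\ \|z\|=1\}.\tag{10}$$
*Then on a circular cone of width $\tau$ the adversary can force at least $(m-1)\log(1/\tau)/\gamma-C$ rescalings if $\gamma>0$, and at least $1/(C\tau)-C$ if $\gamma=0$. Here $C$ depends only on $U$ and $\gamma$.*

**Proof:** The adversary can answer with $U$ whenever it can rotate $\tilde F$ into $P_U$. Since the scheme is deterministic, the adversary knows the next $T$ in advance. It uses the rotation both to limit the growth of $\tilde F$ and to keep $\tilde F$ round.

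Fix a ball $\mathbb B(c,\varepsilon)\subseteq P_U$ with $\|c\|=1$ and $\varepsilon\le1$. Put $\kappa_0:=\max\{6/\varepsilon,e^\gamma\}$ and $H:=\kappa_0^{m-1}$. The adversary maintains an inclusion $\tilde F\subseteq\operatorname{cone}(z+E)$, where $\|z\|=1$ and $E\subseteq z^\perp$ is a centered ellipsoid with semi-axes
$$s_1\ge\dots\ge s_{m-1}\ge s_1/H.$$
Let $r$ be the geometric mean of the $s_i$. We may assume $\tau\le\frac12$, so initially $E$ is a ball and $r\le2\tau$. We show that one more phase can be played whenever $r\le\bar r:=1/(2\kappa_0H)$.

*Position.* Let $\hat z$ attain the maximum in (10). Applying $T$ to $c\pm\varepsilon w$ for unit $w$ shows that $\|T\|\le(2/\varepsilon)\|T\hat z\|$. Put $t:=2Hr/\varepsilon\le\frac12$, and rotate the axis to
$$z:=(\hat z+tc)/\|\hat z+tc\|.$$
Then $\mathbb B(z,Hr)\subseteq P_U$, so $\tilde F\subseteq P_U$ for every orientation of $E$. Moreover,
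$$\|Tz\|\ge\frac{1-t}{1+t}\|T\hat z\|\ge\max\{e^{-3t},\tfrac13\}\,\|T\hat z\|.$$
So in Lemma 5 we have $\kappa\le\kappa_0$. The map $e^{-6t}L$ has norm at most $\kappa_0$ and absolute determinant at most $e^\gamma$.

*Orientation.* Increase the singular values of $e^{-6t}L$ to numbers that are at most $\kappa_0$ and have product $e^\gamma$. Label these numbers $\ell_1\le\dots\le\ell_{m-1}$. Their product is at least $1$, so $\ell_{m-1}/\ell_1\le H$. Rotate about $z$ so that the $i$th axis of $E$ lies along the right singular vector belonging to $\ell_i$.

By Lemma 5, the inclusion holds after the rescaling with semi-axes $(1+2\kappa_0Hr)e^{6t}s_i\ell_i$. The sequences $s_i$ and $\ell_i$ are oppositely ordered, so the new semi-axes again differ by a factor of at most $H$.

*Growth.* Let $q:=e^{\gamma/(m-1)}$. The new geometric mean satisfies $r'\le qr(1+C_1r)$ for a constant $C_1$. Hence
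$$1/r'\ge q^{-1}(1/r-C_1).\tag{11}$$
After $k$ phases,
$$\frac1r\ge\frac{q^{-k}}{2\tau}-C_1\sum_{j=1}^kq^{-j}.$$
The sum is at most $1/(q-1)$ if $\gamma>0$, and equals $k$ if $\gamma=0$. Thus $r\le\bar r$ for the stated number of phases. ■

**Proof of Theorem 2:** Scaling $T$ shows that
$$g(U)=\sup_T\Big(\log|\det T|-m\log\max\{\|Tz\|:z\in P_U,\ \|z\|\le1\}\Big).$$
Hence (10) holds for every $T$ when $\gamma\ge g(U)$. The case $N\le m$ now follows from (5), Lemma 4(a), and Lemma 6.

Let $N>m$. The upper bounds in (4) follow from (5) and (9). The lower bounds follow from Lemma 2 when $\mu$ exceeds a suitable absolute constant, and from Lemma 3 otherwise.

In any run, $P_U$ has non-empty interior. The matrices with $\|Tz\|\le\|z\|$ on $P_U$ then form a compact set, so a scheme can choose an admissible $T$ of gain $g(U)\ge g(m,N)$. Lemma 1 gives the upper bound in (3).

The inner maximum in the formula for $g(U)$ is upper semicontinuous in $U$. So $g(U)$ is lower semicontinuous and attains its minimum on the compact set of perceptron sequences. At a minimizer $P_U$ has non-empty interior, since otherwise $g(U)=\infty$. Lemma 6 applied to this minimizer gives the lower bound in (3).

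For the last assertion, multiply by $N$ and use Lemma 4(c). If $N\le m$, use the first assertion instead. ■

## 4 Randomized case

Against a randomized scheme, the adversary no longer knows the next rescaling. It can instead place the cone near a random column of $Z$.

**Theorem 3** *Let $0<c<m/(2b(m,N))$, where any $c>0$ is allowed if $N\le m$. There is a randomized adversary, which sees only past rescalings, with the following property. On a circular cone of width $\tau$, every randomized restart scheme performs at least $c\log(1/\tau)$ rescalings with probability tending to $1$ as $\tau\to0$.*

By (9), the threshold $m+1$ and the order of the number of rescalings are the same as in the deterministic case. By Lemma 4(c), for $m\ge7$ at least $(m(m-2)-o(1))\log(1/\tau)$ updates are needed.

**Proof:** Take $U$ and $Z$ from Lemma 4. Fix $\varepsilon\in(0,1)$ and put $h:=2b(m,N)/m+\varepsilon$. Constants in this proof may depend on $\varepsilon$.

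Near each $z_i$ choose a small closed spherical cap inside the interior of $P_U$, so that any choice of one point from each cap has $\Gamma\le mh$. Choose $0<\delta\le\varepsilon/2$ such that $\mathbb B(w,\delta)\subseteq P_U$ for all $w$ in the caps.

The adversary maintains an orthonormal basis $q_1,\dots,q_m$ and an upper triangular matrix $\Lambda$ such that $\tilde F\subseteq\operatorname{cone}(q_1+E)$. Here $E$ is the image of the unit ball under $\Lambda$, in the coordinates $q_2,\dots,q_m$. Initially $\Lambda=2\tau I$.

Before a phase, the adversary draws one uniform point from each cap and lists the points in uniformly random order as $w_1,\dots,w_m$. It rotates its basis onto their Gram–Schmidt basis and answers with $U$. After the rescaling $T$, it takes as new basis the Gram–Schmidt basis of $Tw_1,\dots,Tw_m$. It sets $\Lambda:=e^\varepsilon L\Lambda$, with $L$ from Lemma 5 at $z=w_1$.

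In these bases $L$ is upper triangular. Since $\kappa\ge1$, the answers are valid and the inclusion is preserved provided
$$\kappa\|\Lambda\|\le\delta.\tag{12}$$

We next bound moments of $L$ for a fixed $T$. All entries are at most $\kappa$ in absolute value. The diagonal entry belonging to $w_i$ is
$$\frac{\operatorname{dist}(Tw_i,\operatorname{span}\{Tw_j:j<i\})}{\|Tw_1\|\operatorname{dist}(w_i,\operatorname{span}\{w_j:j<i\})}\le e^{X_i},$$
where
$$X_i:=\log\|Tw_i\|-\log\|Tw_1\|-\log\operatorname{dist}(w_i,\operatorname{span}\{w_j:j\ne i\}).$$
The $w_i$ are exchangeable, so $\mathbb EX_i\le h$.

If $v$ is a top right singular vector of $T$, then $\|T\|/\|Tw_i\|\le1/|\langle v,w_i\rangle|$. Each $w_i$ has bounded density on the sphere. Hence $\mathbb E(\|T\|/\|Tw_i\|)^{1/2}\le C$, and so $\mathbb Ee^{|X_i|/2}\le C$, uniformly in $T$. A second-order Taylor expansion then gives $\eta\in(0,\frac14]$, independent of $T$, such that
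$$\mathbb Ee^{\eta X_i}\le e^{\eta(h+\varepsilon)},\qquad\mathbb E\kappa^\eta\le C.$$

Now fix the coins of the scheme. This fixes the matrices $T_1,T_2,\dots$ that it applies when all phases return $U$. The corresponding matrices $L_1,L_2,\dots$ are independent.

Each entry of $L_j\cdots L_1$ is a sum of at most $(j+2)^m$ products, and each product has at most $m$ off-diagonal factors. Since $t\mapsto t^\eta$ is subadditive, the matrix $\Lambda_j$ after $j$ phases satisfies
$$\mathbb E\|\Lambda_j\|^\eta\le C(j+2)^m\big(\tau e^{(h+2\varepsilon)j}\big)^\eta.$$
The value of $\kappa$ in phase $j+1$ is independent of $\Lambda_j$. By Markov's inequality and a union bound, (12) fails within $k$ phases with probability at most
$$C(k+2)^{m+1}\big(\tau e^{(h+2\varepsilon)k}\big)^\eta.$$
This tends to $0$ for $k=\lceil\log(1/\tau)/(h+3\varepsilon)\rceil$. Finally, choose $\varepsilon$ so that $c\le1/(h+3\varepsilon)$. ■

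## 5 Dilations and early stopping

We return to deterministic schemes and consider two variants. The first restricts the rescalings to *dilations*
$$T=I+(\alpha-1)dd^{\mathrm T},\qquad\|d\|=1,\quad\alpha>0.$$
The algorithm of [13] uses $\alpha=2$. Hoberg and Rothvoss [9] show that dilations work with $N=\mathcal O(m^2)$ and $\mathcal O(m^3\log(1/\tau_F))$ updates. Both orders are optimal.

**Theorem 4** *Let $m\ge8$. A deterministic restart scheme that applies one dilation per phase needs at least $\frac12m(m-1)(m-3)\log(1/\tau)-C$ updates in the worst case. If $N\le(m-3)(m-8)/4$, it needs at least $1/(C\tau)-C$ rescalings.*

**Proof:** Take the sequence $U$ of Lemma 4(c) in $\mathbb R^{m-1}$, so that $\lambda=1+N/(m-3)$, and embed it in $\mathbb R^m$. By (6), $P_U$ contains
$$Q:=\{(x,w,s):x\ge0,\ w\ge\beta\langle\mathbf 1,x\rangle,\ s\in\mathbb R\}.$$
We verify (10) for every dilation, with $\gamma:=\frac12\log\max\{1,4(1+\lambda)/m\}$.

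Suppose $\alpha\le1$. The cone $Q$ contains a closed half-plane, hence a unit vector $z\perp d$. Then $|\det T|=\alpha\le1=\|Tz\|^m$.

Suppose $\alpha>1$. Write $d=(x,w,s)$ as the difference of
$$(x_+,\ \beta\|x\|_1+w_+,\ s)\quad\text{and}\quad(x_-,\ \beta\|x\|_1+w_-,\ 0).$$
Both points lie in $Q$, and by Cauchy–Schwarz both have squared norm at most $1+\lambda$. One of them has inner product at least $\frac12$ with $d$ in absolute value. So some unit $z\in Q$ has $\langle d,z\rangle^2\ge1/(4(1+\lambda))$. By Bernoulli's inequality,
$$\|Tz\|^{2m}\ge1+m(\alpha^2-1)\langle d,z\rangle^2\ge e^{-2\gamma}\alpha^2,$$
which is (10).

Finally,
$$\frac{4(1+\lambda)}m=\frac8m+\frac{4N}{m(m-3)}.$$
Hence $\gamma\le2N/(m(m-3))$, and $\gamma=0$ when $N\le(m-3)(m-8)/4$. Apply Lemma 6. ■

The second variant lets the scheme watch the answers and end a phase early. This does not remove the quadratic dependence on $m$.

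**Theorem 5** *Let $m\ge7$. Suppose a deterministic restart scheme may end each phase after any number of updates between $1$ and $N$. Then it needs at least $\frac1{64}(m-1)^2\log(1/\tau)-C$ updates in the worst case.*

**Proof:** Repeat the construction of Lemma 4(c), replacing $\beta$ at step $k$ by $\beta_k:=\sqrt{128k}/p$ in the definitions of $f$ and $D_k$. As before, $\alpha_k\le a\le\sqrt2$. We show by induction on $k\ge p$ that the first three conditions of (8) hold and that $0\le w\le\sqrt k/2$.

Assume this at step $k$, and put $\sigma:=\langle\mathbf 1,x\rangle$. Then
$$\sigma^2/p\ge k-w^2-pa^2/4\ge k/4,$$
so $\sigma\ge p/2$ and $D_k=\beta_k\sigma-w\ge\beta_k\sigma/2>0$. The amount subtracted from each coordinate of $x$ is at most $2ax_i/\sigma\le x_i$. Since $x_i\le\sigma/p$, the increase in $w$ is at most $2a/(p\beta_k)\le1/(4\sqrt k)$. Summing these increases completes the induction.

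The $\beta_k$ increase, so the cone of the prefix $U_k$ of length $k$ contains $e_m$ and all $e_i+\beta_ke_m$. By (5),
$$g(U_k)\le p\beta_k^2/2=64k/p.$$

The adversary answers every phase from this one sequence. It knows in advance the length $k$ at which the scheme will stop, and it plays the step of Lemma 6 for $U_k$ with $\gamma=64k/p$. There are finitely many prefixes, so common constants $\varepsilon,\kappa_0,H,C_1$ can be used. Thus (11) holds with $q=e^{64k/p^2}\ge e^{64/p^2}>1$.

After phases with $n$ updates in total, $1/r\ge e^{-64n/p^2}/(2\tau)-C$. Another phase can therefore be played until $n\ge p^2\log(1/\tau)/64-C$. ■
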